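# A Near-Optimal Sequential Algorithm for Robust Controller Tuning Below the Monte Carlo Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations are needed to tune a black-box controller that misses a performance threshold with probability at most $\gamma$. Without structural assumptions, order $1/\gamma$ simulations are necessary. An earlier ordinal optimisation algorithm can avoid this cost by assuming that nominal and actual performance share a Gaussian copula. We show that a qualitative condition, hazard rate ordering, is enough. Under it, the record values among the *rejected* candidates certify the selected controller, which need never be simulated on an uncertain plant. For every performance distribution in this class, we characterise the optimal sample complexity up to logarithmic factors and a constant rescaling of $\gamma$. One rank-based sequential algorithm attains it without knowing the distribution. The complexity can be logarithmic in $1/\gamma$. For Gaussian copulas we obtain its exact exponent, which falls below one when the Kendall correlation exceeds about $0.548$.

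*Key words:* Randomised algorithms; Robust control; Ordinal optimisation; Sample complexity; Hazard rate order.

## 1 Introduction

Randomised algorithms replace a worst-case design requirement with a probabilistic one that can be checked by simulation [3]. The sample sizes of probabilistic validation [4] and of the scenario approach [5] grow at least in proportion to $1/\gamma$, where $\gamma$ is the tolerated failure probability. We call this the *Monte Carlo barrier*. It rules out high reliability targets whenever simulations are expensive.

Ordinal optimisation ranks many candidates with a crude model and keeps the best [6]. Chin, Manzie, Shames, Nešić and Rowe [1] turned this into a sequential algorithm for robust controller tuning. They simulate each candidate on a nominal plant and on one random plant, fit a Gaussian copula, and extrapolate to the nominally best candidate. The user supplies a bound $\nu$ on the error of the copula model, and the guarantee requires $\gamma>\nu$. High reliability therefore demands a very accurate parametric model. The companion paper [2] lists other copulas, and imprecisely specified copulas, as open directions.

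In this paper, we remove the parametric model and find the sample complexity of the resulting problem. Our structural assumption is that actual cost increases with nominal cost in the hazard rate order. There are three results.

First, reliability can be certified by counting records. List the rejected candidates from nominally best to worst, and let $R$ count those that meet the threshold while setting a new maximum of actual cost. We prove that the failure probability $V$ of the selected controller obeys
$$\mathbb E\big[2^{R}V\big]\le1 .$$
Among $n$ candidates, $2^R$ can be far larger than $n$.

Second, a sequential test based on such counts is nearly optimal for every distribution in the class. The complexity is an explicit sum of a search cost and a certification cost. The lower bound allows competing algorithms to be tailored to the distribution, to repeat simulations and to reuse plants.

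Third, suppose the copula happens to be Gaussian with Kendall correlation $\kappa$, and put $\phi=\pi\kappa/2$. The optimal number of simulations is then $\gamma^{-a(\phi)+o(1)}$, where
$$a(\phi)=\max\Big\{\cot^2\phi,\ \min\Big\{1,\frac{\cot\phi}{\phi}\Big\}\Big\}.\tag{1}$$

Other ways around the barrier need different information. Nemirovski and Shapiro [7] and Choi et al. [8] use bi-affine constraints and conditions on the tails of the uncertainty. Splitting methods [9,10] need to sample plants conditioned on a large cost, and they estimate $\log(1/V)$ by a Poisson count. That count is the closest antecedent of ours, with rejected candidates here replacing the conditional sampler. Accelerated life tests extrapolate through a model such as proportional hazards [11]. Inference under hazard rate and likelihood ratio orders is developed in [12,13], though not for probabilities far below the reciprocal of the sample size. Recent distribution-free certificates for best-of-$n$ selection [14] have costs at least inversely proportional to their accuracy. We draw on the classical notions of $k$-records [15], counting process martingales [16], the Kendall distribution [17] and excess mass [18].

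Section 2 formulates the problem and defines the complexity measure. Section 3 develops the record certificate. Section 4 gives the algorithm and the main result, Theorem 4. Section 5 evaluates the complexity in examples.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $y_+=\max\{y,0\}$, and $1/0=\infty$. We write $\mathbb I$ for an indicator, $\Phi$ for the standard Gaussian distribution function, and $d_{\rm TV}$ for total variation distance. The letter $C$ denotes absolute constants. Throughout, $\gamma\in(0,1/e]$ and $L=\log(1/\gamma)$.

### 2.2 Problem Setup

As in [1], a *system* consists of a measurable cost $J(\psi,\theta)$, a measurable nominal cost $\overline J(\theta)$, a plant distribution $\mathcal P_\psi$ and a controller distribution $\mathcal P_\theta$. For a fixed threshold $J^*$, the failure probability of a controller is
$$V(\theta)=\Pr\nolimits_\psi\big(J(\psi,\theta)>J^*\big).$$
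The *performance law* $P$ is the law of $(Z,X)=(\overline J(\theta),J(\psi,\theta))$, for independent $\theta\sim\mathcal P_\theta$ and $\psi\sim\mathcal P_\psi$. Put
$$S(x|z)=\Pr(X>x\mid Z=z),\qquad v(z)=S(J^*|z)=\mathbb E[V(\theta)\mid Z=z].$$

An *algorithm* has access to independent i.i.d. sequences $(\theta_i)$ and $(\psi_j)$, and to private randomness. Each step evaluates $\overline J(\theta_i)$ or $J(\psi_j,\theta_i)$ at adaptively chosen indices, and only the returned values are observed. On stopping, the algorithm outputs a controller $\theta^*$ that appeared in some evaluation. Let $N$ be the number of evaluations, with $N=\infty$ if it never stops.

An algorithm is *paired* if it sees only the pairs $(Z_i,X_i)=(\overline J(\theta_i),J(\psi_i,\theta_i))$, up to a stopping time $\tau$. The algorithm of [1] is paired.

An algorithm is *$\gamma$-valid* on a system if
$$\mathbb E\big[V(\theta^*)\,\mathbb I_{\{N<\infty\}}\big]\le\gamma .$$
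When $N<\infty$ almost surely, this is the specification of [1, Problem 1]: the output meets the threshold on a fresh plant with probability at least $1-\gamma$.

**Problem 1.** Find an algorithm that is $\gamma$-valid on every system in a given class, with $\mathbb EN$ as small as possible.

### 2.3 Relation to Chance-Constrained Programming

By Markov's inequality, a $\gamma$-valid algorithm outputs a controller violating the chance constraint $V(\theta)\le\delta$ with probability at most $\gamma/\delta$. It thus also gives the two-level feasibility statement used in [5].

The lower bounds in our main result rest on a standard coupling argument.

**Lemma 1 (Indistinguishable systems).** *Let $\gamma'>\gamma$. Suppose the controllers and plants of two systems $\mathcal S,\mathcal S'$ are coupled and marked, independently across items. A controller is marked with probability at most $d_1$, and a plant with probability at most $d_2$. Suppose evaluations involving no marked item agree in the two systems, and every unmarked controller has $V\ge\gamma'$ in $\mathcal S'$. Then any algorithm that is $\gamma$-valid on $\mathcal S'$ satisfies, on $\mathcal S$,*
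$$\mathbb EN\ge\frac{1-\gamma/\gamma'}{d_1+d_2}.$$
*For a paired algorithm, if all controllers of $\mathcal S'$ have $V\ge\gamma'$ and the performance laws are within total variation distance $d$, then $\mathbb E\tau\ge(1-\gamma/\gamma')/d$.*

**Proof.** Assume $\mathbb EN<\infty$. Each step uses at most one new controller and one new plant, whose marks are independent of the past. So the run on $\mathcal S$ touches a marked item with probability at most $(d_1+d_2)\mathbb EN$. Otherwise the run on $\mathcal S'$ is identical, and stops with an unmarked controller. Hence $\gamma\ge\gamma'\,(1-(d_1+d_2)\mathbb EN)$. For a paired algorithm, couple each pair maximally and mark it when its two versions differ. ∎

**Corollary 1 (Monte Carlo barrier).** *Suppose an algorithm is $\gamma$-valid on all systems for which $S(x|z)$ is non-decreasing in $z$. Then $\mathbb EN\ge1/(4\gamma)$ on every such system.*

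**Proof.** Mark each plant with probability $\gamma'=2\gamma$, and form $\mathcal S'$ by setting $J=J^*+1$ on marked plants. This preserves the monotonicity of $S$, so Lemma 1 applies. ∎

Thus stochastic monotonicity, the qualitative dependence condition used in [2], cannot break the barrier, however strong the correlation is.

### 2.4 Standing Assumptions

**Assumption 1.** The variable $Z$ has a continuous distribution function. Given $Z=z$, the law of $X$ has a density $p(x|z)$ on $(-\infty,J^*]$.

Define the hazard rate $\lambda(x|z)=p(x|z)/S(x|z)$, with $\lambda=\infty$ where $S=0$. Then
$$S(x|z)=\exp\Big(-\int_{-\infty}^x\lambda(y|z)\,dy\Big),\qquad x\le J^*.$$

**Assumption 2.** For each $x\le J^*$, the rate $\lambda(x|z)$ is non-increasing in $z$.

These assumptions are in force from now on. They imply that $v$ is non-decreasing. We call an algorithm *admissible* if it is $\gamma$-valid on every system satisfying both.

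**Remark 1.** Assumption 2 is the hazard rate order, and is implied by a monotone likelihood ratio [19, Theorem 1.C.1]. It holds in each of the following cases.

- The copula is Gaussian, Clayton or Frank, with positive dependence [20].
- $X=Z+W$, where $W$ is independent of $Z$ and has any log-concave density.
- $\overline J=\|e(\theta)\|^2$ and $J=\|e(\theta)+\psi\|^2$, where $e$ is an arbitrary nominal tracking error and $\psi$ is centred isotropic Gaussian. The conditional laws are scaled non-central chi-squared, and have a monotone likelihood ratio [21].

### 2.5 Copula Modelling

Say that candidate $i$ *overtakes* candidate $j$ if $Z_j<Z_i$ and $X_j>X_i$. A candidate with performances $(z,x)$ overtakes an independent candidate with probability
$$G(z,x)=\Pr(Z<z,\ X>x).$$
For continuous marginals, the Kendall correlation used in [1] is $\kappa=1-4\mathbb E[G(Z,X)]$. Our results depend on the lower tail of $G(Z,X)$ rather than its mean.

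**Definition 1 (Complexity of a performance law).** For $t\in[0,1]$ and $u\in(0,1)$, let
$$K(t)=\Pr\big(X\le J^*,\ G(Z,X)\le t\big),\qquad q(u)=\Pr\big(v(Z)\le u\big),$$
$$\Delta(u)=\max_{0\le t\le1}\big\{K(t)-t\log(1/u)\big\},\qquad N_P(u)=\frac1{q(u)}+\frac1{u+\Delta(u)}.$$

Both $q$ and $\Delta$ are non-decreasing and at most one. They are unchanged by strictly increasing transformations of the costs, provided the threshold is transformed too. The first term of $N_P$ will be the cost of finding a reliable controller, and the second the cost of certifying it.

**Lemma 2 (A nearby unreliable law).** *We have $K(t)=\int_0^tH(s)\,ds$ for a non-increasing function $H\ge0$. Thus $K$ is concave and*
$$\Delta(u)=\int_0^1\big(H(s)-\log(1/u)\big)_+ds.\tag2$$
*For each $u\in(0,1)$, there is a law $Q$ satisfying Assumptions 1 and 2 such that $d_{\rm TV}(P,Q)\le\Delta(u)$ and $Q(X>J^*\mid Z=z)\ge u$ for all $z$.*

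**Proof.** See Appendix A. ∎

## 3 Success Probability Lower Confidence Bound

**Definition 2 (Record count).** The *$k$-record count* of a finite sample is the number of its members that have $X_i\le J^*$ and overtake fewer than $k$ other members.

Draw $n$ controllers. Let $\theta^*$ minimise $\overline J$ among them, and put $Z^*=\overline J(\theta^*)$. Simulate each of the other $n-1$ controllers on its own independent plant, and let $R_k$ be the $k$-record count of these $n-1$ pairs. Write $\mathcal Z=\sigma(Z_1,\dots,Z_n)$. The candidates are conditionally independent given $\mathcal Z$, so
$$\mathbb E\big[V(\theta^*)\mid\mathcal Z,\ \text{all }n-1\text{ simulated costs}\big]=v(Z^*).\tag3$$

**Theorem 1 (Record certificate).** *Let $\Lambda=-\log v(Z^*)$. For every $k\ge1$ and $\eta>0$,*
$$\mathbb E\big[(1+\eta)^{R_k}\mid\mathcal Z\big]\le e^{\eta k\Lambda}.\tag4$$
*Consequently $\mathbb E[V(\theta^*)(1+1/k)^{R_k}]\le1$. Moreover, for $\beta\in(0,1)$, with probability at least $1-\beta$ the success probability satisfies*
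$$1-v(Z^*)\ \ge\ 1-\exp\Big(-\frac{R_k-\sqrt{2R_k\log(1/\beta)}}{k}\Big).\tag5$$

**Proof.** Condition on $\mathcal Z$, and assume $\Lambda<\infty$, since otherwise there is nothing to prove. Regard the cost level $x\le J^*$ as time, with the filtration generated by the processes $\mathbb I_{\{X_i\le x\}}$. These have no common jumps almost surely, and their intensities are $\mathbb I_{\{X_i\ge x\}}\lambda(x|Z_i)$ [16].

Call $i$ *pending* at level $x$ if $X_i\ge x$. Call it *active* if it is pending and fewer than $k$ pending candidates have a smaller $Z$. Activity is predictable. Candidate $i$ is counted by $R_k$ exactly when $X_i\le J^*$ and $i$ is active at level $X_i$. Hence $R_k=R(J^*)$, for a counting process $R(x)$ with intensity
$$\xi(x)=\sum_{i\text{ active at }x}\lambda(x|Z_i)\le k\lambda(x|Z^*),$$
where the inequality is Assumption 2.

The process $Y(x)=(1+\eta)^{R(x)}\exp(-\eta\int_{-\infty}^x\xi)$ solves $dY=\eta Y_-(dR-\xi\,dx)$. It is a bounded martingale starting from one. Since $\int_{-\infty}^{J^*}\xi\le k\Lambda$, this proves (4). Taking $\eta=1/k$ and using (3) gives the second claim.

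For $r\ge\mu>0$ we have
$$r\log(r/\mu)-(r-\mu)=\int_\mu^r\frac{r-s}{s}\,ds\ge\frac{(r-\mu)^2}{2r}.\tag6$$
Take $\mu=k\Lambda$ and $1+\eta=r/\mu$. Then (4), (6) and Markov's inequality give
$$\Pr(R_k\ge r\mid\mathcal Z)\le e^{-(r-\mu)^2/(2r)}.$$
The right side decreases in $r\ge\mu$, and equating it to $\beta$ yields (5). If $\Lambda=0$, then $R_k=0$ almost surely and (5) is trivial. ∎

**Remark 2.** The selected controller has the largest hazard rate at every cost level. Its rate at levels that it almost never reaches can therefore be bounded from below using worse controllers, which reach those levels often. The record count adds up these bounds.

The certificate is useful only if the count is large. The next lemma relates its size to $\Delta$.

**Lemma 3 (Moments of the record count).** *Let $n\ge4$ be a power of two, and let $\widetilde R_k$ be the $k$-record count of $n$ i.i.d. pairs from $P$.*

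*(a) For each $u\in(0,1)$, there is $k\in\{1,2,4,\dots,n/2\}$ with*
$$\mathbb E\widetilde R_k\ge(k-1)\log(1/u)+n\Delta(u)/16 .$$

*(b) For every $k$, $\operatorname{Var}\widetilde R_k\le4(\mathbb E\widetilde R_k+k)$.*

**Proof.** See Appendix B. ∎

## 4 Sequential Learning Algorithm

Fix a slack parameter $\epsilon\in(0,1]$, and define
$$\ell_i=L+i\epsilon,\qquad b_j=\frac{2\ell_2}{\epsilon}\log\frac{j^3}{\epsilon}\quad(j\ge2).$$
Since $\ell_2\ge1$ and $\log8>2$, we have $b_j\ge4\ell_2/\epsilon\ge\ell_3+1$.

**Algorithm 1 (Controller tuning by records).** For stages $j=2,3,\dots$, with $n=2^j$:

1. Draw $n$ fresh controllers, evaluate $\overline J$ on each, and let $\theta^*$ be the best.
2. Simulate each of the other controllers on its own fresh plant.
3. *Record test.* If $R_k\ge k\ell_2+b_j$ for some $k\in\{1,2,4,\dots,n/2\}$, stop and output $\theta^*$.
4. *Direct test.* Simulate $\theta^*$ on $n$ fresh plants, and let $F$ count its failures. If $F\le ne^{-\ell_2}-b_j$, stop and output $\theta^*$.

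The *paired version* omits step 4. It reads $n$ pairs per stage and ignores the actual cost of the best candidate.

**Theorem 2 (Validity).** *Algorithm 1 and its paired version are admissible.*

**Proof.** Consider stage $j$ in isolation, carrying out both tests. Let $\mathcal A_k$ be the event that the record test passes with index $k$, and let $\mathcal A$ be the union of these $j$ events. Let $\mathcal B$ be the event that the direct test passes, with $\mathcal B=\emptyset$ in the paired version. Put $w_j=e^{-\ell_1}\epsilon/j^3$.

*Record test.* Suppose $v(Z^*)\ge e^{-\ell_1}$, so that $\Lambda\le\ell_1$. Put
$$r=k\ell_2+b_j,\qquad\mu=k\ell_1,\qquad d=r-\mu=k\epsilon+b_j,\qquad\eta=d/\mu .$$
Then $k\eta=d/\ell_1\ge1$ and $r\le d\ell_2/\epsilon$. By (4) and (6),
$$v(Z^*)\Pr(\mathcal A_k\mid\mathcal Z)\le e^{(k\eta-1)\Lambda}(1+\eta)^{-r}\le e^{-\ell_1}e^{-d^2/(2r)}\le e^{-\ell_1}e^{-\epsilon b_j/(2\ell_2)}=w_j .$$

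*Direct test.* Suppose $V(\theta^*)=ye^{-\ell_1}$ with $y\ge1$, and put $f=ne^{-\ell_2}$. If $f<b_j$, the test cannot pass. Otherwise $\epsilon f\ge1$. Since $F$ is conditionally binomial and $1-e^{-\epsilon}\ge\epsilon e^{-\epsilon}$, we have $\mathbb E[e^{-\epsilon F}\mid\theta^*]\le e^{-\epsilon fy}$. Therefore
$$V(\theta^*)\Pr(\mathcal B\mid\theta^*)\le e^{-\ell_1}\,ye^{-\epsilon f(y-1)}\,e^{-\epsilon b_j}\le w_j .$$

By (3) and these two estimates,
$$\mathbb E[V(\theta^*)\mathbb I_{\mathcal A\cup\mathcal B}]=\mathbb E[v(Z^*)\mathbb I_{\mathcal A}]+\mathbb E[V(\theta^*)\mathbb I_{\mathcal B\setminus\mathcal A}]\le e^{-\ell_1}\Pr(\mathcal A\cup\mathcal B)+(j+1)w_j .$$
The stages are independent. Multiply by the probability of reaching stage $j$, and sum over $j$. As $\sum_{j\ge2}(j+1)/j^3<1$, the total is at most $e^{-\ell_1}(1+\epsilon)\le\gamma$. ∎

**Remark 3 (Misspecification).** Suppose Assumption 2 fails, but $\lambda\le\widetilde\lambda$ for some $\widetilde\lambda$ that is non-increasing in $z$. Put $\widetilde v(z)=\exp(-\int_{-\infty}^{J^*}\widetilde\lambda(x|z)dx)$, and suppose $v\le e^{\nu}\widetilde v$. Then (4) holds with $\widetilde v$ in place of $v$, and the proof above gives $e^\nu\gamma$-validity. An error of this kind multiplies the guarantee, rather than placing a floor under it.

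To state the computational requirement, write
$$\mathcal M(A)=A\log\big(\epsilon^{-1}\log(16A)\big),\qquad A\ge1 .$$

**Theorem 3 (Bound on stopping time).** *Let*
$$A_1=\frac{L}{\epsilon\,\Delta(e^{-3\epsilon}\gamma)},\qquad A_2=\frac L\epsilon\Big(\frac1\gamma+\frac1{q(\gamma/120)}\Big).$$
*Algorithm 1 has $\mathbb EN\le C\mathcal M(\min\{A_1,A_2\})$. Its paired version has $\mathbb E\tau\le C\mathcal M(A_1)$.*

**Proof.** We first give a condition under which each test passes with probability at least $3/4$.

*Record test.* Suppose $n\Delta(e^{-\ell_3})\ge224b_j$, and take $k$ from Lemma 3(a) with $u=e^{-\ell_3}$. For the analysis, give the best candidate a simulated cost as well. Deleting one member lowers a record count by at most one, so $R_k\ge\widetilde R_k-1$. Now
$$D:=\mathbb E\widetilde R_k-(k\ell_2+b_j+1)\ge k\epsilon+12b_j,$$
and
$$\mathbb E\widetilde R_k+k=D+k(\ell_2+1)+b_j+1\le3\ell_2D/\epsilon .$$
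By Lemma 3(b) and Chebyshev's inequality, the test fails with probability at most $12\ell_2/(\epsilon D)\le1/4$.

*Direct test.* Suppose $nq(\gamma/120)\ge3$ and $ne^{-\ell_2}\ge2b_j$. Since $v$ is non-decreasing, we have $v(Z^*)\le\gamma/120\le e^{-\ell_2}/16$, except with probability at most $e^{-3}<1/8$. In that case Markov's inequality gives $\Pr(F>ne^{-\ell_2}/2\mid\mathcal Z)\le1/8$. So the test fails with probability at most $1/4$.

As $\ell_2\le3L$, the two conditions follow from
$$2^j\ge1344\,A\log(j^3/\epsilon)\tag7$$
with $A=A_1$ and $A=A_2$ respectively. For finite $A$, let $j_0$ be the first stage satisfying (7). The right side grows by a factor less than two per stage, so (7) holds for all $j\ge j_0$. Minimality of $j_0$ and $A\ge1/\epsilon$ give $j_0\le C\log(16A)$, and then $2^{j_0}\le C\mathcal M(A)$.

Stage $j$ uses at most $3\cdot2^j$ evaluations. Stage $j_0+m$ is reached with probability at most $4^{-m}$. Summing gives an expected cost of at most $9\cdot2^{j_0}$. ∎

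**Corollary 2 (Finite stopping time).** *If $\Pr(v(Z)<e^{-3\epsilon}\gamma)>0$, then both versions have finite expected cost.*

**Proof.** If $\Delta(u)=0$, Lemma 2 gives $Q=P$, so $v(Z)\ge u$ almost surely. Hence $A_1<\infty$. ∎

### 4.1 Sample Complexity of Controller Tuning

We now show that no admissible algorithm does substantially better, even one designed for the particular law $P$.

**Theorem 4 (Optimal sample complexity).** *Let $P$ be any performance law satisfying Assumptions 1 and 2.*

*(a) (All algorithms.) With $\epsilon=1$, Algorithm 1 satisfies*
$$\mathbb EN\le C\mathcal M\big(L\,N_P(\gamma/120)\big)$$
*on every system with law $P$. Every admissible algorithm satisfies*
$$\mathbb EN\ge N_P(2\gamma)/6$$
*on some system with law $P$.*

*(b) (Paired algorithms.) Let $\epsilon\in(0,1]$, and fix any system with law $P$. On that system, the paired version satisfies the first inequality below, and every admissible paired algorithm satisfies the second:*
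$$\mathbb E\tau\le C\mathcal M\Big(\frac{L}{\epsilon\,\Delta(e^{-3\epsilon}\gamma)}\Big),\qquad\mathbb E\tau\ge\frac{\epsilon}{2\Delta((1+\epsilon)\gamma)} .$$

**Proof.** The upper bounds follow from Theorem 3, because $\min\{A_1,A_2\}\le2L\,N_P(\gamma/120)$ when $\epsilon=1$.

For a performance law $Q$, define a system $\mathcal S(Q)$ as follows. The controller is a real number $z$ drawn from the first marginal, and $\overline J(z)=z$. The plant $\psi$ is uniform on $(0,1)$, and $J(\psi,z)$ is the $\psi$-quantile of $Q(\cdot|z)$. This system has law $Q$, and $V(z)=Q(X>J^*\mid Z=z)$.

*Lower bound in (b).* Put $\gamma'=(1+\epsilon)\gamma$, and take $Q$ from Lemma 2 with $u=\gamma'$. Apply the paired part of Lemma 1 with $\mathcal S'=\mathcal S(Q)$, noting that $1-\gamma/\gamma'\ge\epsilon/2$.

*Search cost in (a).* Put $\gamma'=2\gamma$. Apply Lemma 1 with $\mathcal S=\mathcal S'=\mathcal S(P)$, marking the controllers with $v(z)\le\gamma'$. On this system,
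$$\mathbb EN\ge\frac1{2q(\gamma')}.\tag8$$

*Certification cost in (a).* Let $\mathcal S$ have controllers $\theta=(z,x)\sim P$, with $\overline J=z$ and $J=x$. Its plants $\psi=(u_1,u_2)$ are uniform on the unit square and do not affect the cost.

Take $Q$ from Lemma 2 with $u=\gamma'$, and let $F_z$ be $Q(\cdot|z)$ conditioned on $(J^*,\infty)$. That interval has probability at least $\gamma'$, so
$$Q(\cdot|z)=(1-\gamma')Q'(\cdot|z)+\gamma'F_z$$
for a law $Q'$ with the same first marginal. In particular $d_{\rm TV}(P,Q')\le\Delta(\gamma')+\gamma'$.

Let $\mathcal S'$ have controllers $(z,x)\sim Q'$, nominal cost $z$, and the same plants. Its actual cost is $x$ when $u_1>\gamma'$, and is the $u_2$-quantile of $F_z$ otherwise. Then $\mathcal S'$ has law $Q$, and all its controllers have $V\ge\gamma'$.

Couple the controllers of the two systems maximally and mark those that differ. Mark the plants with $u_1\le\gamma'$. Lemma 1 gives, on $\mathcal S$,
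$$\mathbb EN\ge\frac1{2(\Delta(\gamma')+2\gamma')}\ge\frac1{4(\Delta(\gamma')+\gamma')}.\tag9$$
The average of the right sides of (8) and (9), with weights $1/3$ and $2/3$, is $N_P(\gamma')/6$. So one of the two systems meets the claimed bound. ∎

## 5 Examples

### 5.1 Gaussian Copulas

Here the system has the copula assumed in [1], but algorithms must remain valid over our whole class.

**Theorem 5 (Exact exponent).** *Suppose $P$ has continuous marginals and a Gaussian copula with correlation $\rho=\sin\phi$, where $0<\phi<\pi/2$. Suppose $\alpha=\Pr(X\le J^*)\in(0,1)$. As $\gamma\to0$,*
$$q(\gamma)=\gamma^{\cot^2\phi+o(1)},\qquad\Delta(\gamma)=\gamma^{(\cot\phi)/\phi+o(1)}.\tag{10}$$
*Hence the least expected cost of an admissible algorithm, in the worst case over systems with law $P$, is $\gamma^{-a(\phi)+o(1)}$, with $a(\phi)$ as in (1). For paired algorithms the exponent is $(\cot\phi)/\phi$, on every system with law $P$. Algorithm 1 and its paired version attain these exponents.*

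**Proof.** Equation (10) is proved in Appendix C. The rest follows from Theorem 4 with $\epsilon=1$. ∎

Let $\kappa_0\approx0.548$ be the Kendall correlation at which $\phi\tan\phi=1$. There are three regimes.

| Kendall correlation | Exponent $a(\phi)$ | Dominant cost |
|---|---|---|
| $0<\kappa\le1/2$ | $\cot^2\phi$ | finding a reliable candidate |
| $1/2\le\kappa\le\kappa_0$ | $1$ | the direct test |
| $\kappa_0\le\kappa<1$ | $(\cot\phi)/\phi$ | the record test |

At $\rho=0.9$ the exponent is about $0.43$. At $\rho=0.9792$, the value estimated for the diesel engine in [1], it is about $0.15$.

### 5.2 Bounded Disturbances

Let $X=Z+W$, where $Z$ and $W$ are independent and uniform on $(0,1)$ and $(0,w)$ respectively, with $w<J^*\le1$. Then $q(\gamma)\ge J^*-w$, and
$$G(Z,X)\le\int_0^\infty\frac{(w-W-s)_+}{w}\,ds=\frac{(w-W)^2}{2w}.$$
Restricting to $Z\le J^*-w$ gives $K(t)\ge(J^*-w)\sqrt{2t/w}$ for $t\le w/2$. Optimising over $t$, we obtain $\Delta(\gamma)\ge(J^*-w)^2/(2wL)$ for small $\gamma$.

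Algorithm 1 with $\epsilon=1$ therefore uses $O(L^2\log\log L)$ evaluations on average, without being told that the disturbance is additive or bounded. On the same system, any algorithm relying only on stochastic monotonicity needs at least $e^L/4$.

### 5.3 Discussion

*The factor $L$ in Theorem 4(a) is necessary.* Let $m=\lceil L\rceil$. Take $\theta$ uniform on $(0,m)$ and $\psi$ uniform on $(0,1)$, with $\overline J=\theta$, $J=\lfloor\theta\rfloor+\psi$ and $J^*=m$. Then $q=1$, and $mG(Z,X)$ is a product of two independent uniform variables. Thus $H(t)=m\log(1/(mt))$ on $(0,1/m)$, and (2) gives $\Delta(u)=u^{1/m}$. Hence $N_P(\gamma/120)\le C$, and Algorithm 1 costs $O(L\log\log L)$.

Now give each plant an independent offset $g$, with $\Pr(g=i)=2^{-i-1}$ for $i\ge0$, and add it to $J$. The new hazard rate is $\mathbb I_{\{x\ge\lfloor z\rfloor\}}/(2-x+\lfloor x\rfloor)$, so both assumptions still hold. Every controller now has $V\ge2^{-m}$. A run of length $N$ on the original system is reproduced on the new one with probability at least $2^{-N}$. By Jensen's inequality, admissibility forces $\gamma\ge2^{-m-\mathbb EN}$. Therefore $\mathbb EN\ge0.44L-1$.

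*Scope.* Assumption 2 is a modelling assumption about the tail. It generally excludes a rare class of plants on which all controllers fail alike. By the proof of Corollary 1, such a class cannot be excluded from $o(1/\gamma)$ simulations alone. Our class contains the Gaussian copulas, but not every copula allowed by [1] when $\nu>0$. The constants in Algorithm 1 are not optimised, and Theorem 5 is asymptotic.

## 6 Conclusion

A qualitative ordering between nominal and actual performance suffices to tune black-box controllers with far fewer than $1/\gamma$ simulations when the dependence is strong. The quantity $N_P$ characterises the cost for every performance law in the class, and one sequential algorithm nearly attains it. It remains open whether the iterated logarithm in $\mathcal M$ is needed. It is also open how much repeated simulation helps when the ordering holds for individual controllers, rather than only conditionally on nominal cost.

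## Appendix A. Proof of Lemma 2

For $x\le J^*$, let $\mu_x(dz)=S(x|z)\Pr(Z\in dz)$. This measure has no atoms, and its distribution function is $G(\cdot,x)$. So $G(\cdot,x)$ maps it to Lebesgue measure on $(0,\Pr(X>x))$. For $s>0$, define the decreasing rearrangement
$$c_s(x)=\inf\big\{y\ge0:\ \mu_x\{z:\lambda(x|z)>y\}\le s\big\}.$$
It is jointly measurable, non-increasing in $s$, and zero for $s\ge\Pr(X>x)$. Since $\lambda(x|\cdot)$ is already non-increasing,
$$\lambda(x|z)=c_{G(z,x)}(x)\quad\text{for }\mu_x\text{-almost every }z.\tag{11}$$

On $\{x\le J^*\}$, the law $P$ equals $\lambda(x|z)\mu_x(dz)\,dx$. Substituting $s=G(z,x)$ gives
$$K(t)=\int_0^tH(s)\,ds,\qquad H(s)=\int_{-\infty}^{J^*}c_s(x)\,dx.\tag{12}$$
The function $H$ is non-increasing, and is finite for $s>0$ because $K\le1$. This proves (2).

We construct $Q$ by capping the hazard rate. Let $\ell=\log(1/u)$ and $t_0=\sup\{s>0:H(s)>\ell\}$, with $t_0=0$ if the set is empty.

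- If $t_0=0$, let $c=c_{0+}$. Then $\int c\le\ell$ by monotone convergence.
- If $t_0>0$, then $H(t_0+)\le\ell\le H(t_0-)<\infty$. Let $c$ be a convex combination of $c_{t_0-}$ and $c_{t_0+}$ with $\int c=\ell$.

In both cases $c_s\ge c$ for $s<t_0$, and $c_s\le c$ for $s>t_0$. Reset $c$ to zero on the null set where it is infinite.

Give $Q$ the first marginal of $P$, and the hazard rate $\min\{\lambda(x|z),c(x)\}$ for $x\le J^*$. Both assumptions hold, and the conditional survival function satisfies $S^Q\ge\max\{S,u\}$ on this range. Above $J^*$, let $Q(\cdot|z)$ equal $P(\cdot|z)$ plus an atom at $J^*+1$ of mass $S^Q(J^*|z)-S(J^*|z)$.

Thus $Q\ge P$ above $J^*$, while below $J^*$ the conditional density of $Q$ is at least $\min\{\lambda,c\}S$. By (11),
$$d_{\rm TV}(P,Q)\le\int_{-\infty}^{J^*}\!\!\int(\lambda-c)_+\,d\mu_x\,dx=\int_{-\infty}^{J^*}\!\!\int_0^1(c_s-c)_+\,ds\,dx=\int_0^{t_0}(H(s)-\ell)\,ds=\Delta(u).\qquad∎$$

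## Appendix B. Proof of Lemma 3

**(a)** Put $\ell=\log(1/u)$ and $\Delta=\Delta(u)$. If $\Delta=0$, take $k=1$. Otherwise choose $t\in(0,1]$ with $K(t)=\ell t+\Delta$.

Given $(Z_i,X_i)$, the number of candidates that $i$ overtakes is binomial with parameters $n-1$ and $G(Z_i,X_i)$. Let $B$ be the $k$th smallest of $n-1$ independent uniform variables. Since $\Pr(\mathrm{Bin}(n-1,s)<k)=\Pr(B>s)$,
$$\mathbb E\widetilde R_k=n\,\mathbb EK(B).$$

If $nt<2$, take $k=1$. Then
$$\mathbb E\widetilde R_1\ge nK(t)(1-t)^{n-1}\ge n\Delta(1-2/n)^n\ge n\Delta/16 .$$

If $nt\ge2$, take the power of two $k\in(nt/4,nt/2]$. We have $\mathbb EB=k/n$, $\operatorname{Var}B\le k/n^2$ and $t-k/n\ge k/n$. The inequality $(y-h)_+\le y^2/(4h)$ for $h>0$ gives $\mathbb E(B-t)_+\le1/(4n)$. Since $K$ is concave and non-decreasing, $K(s)\ge K(t)\min\{s,t\}/t$. Therefore
$$\mathbb E\widetilde R_k\ge\Big(k-\frac14\Big)\Big(\ell+\frac\Delta t\Big)\ge(k-1)\ell+\frac{3n\Delta}{16}.$$

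**(b)** Let $\widetilde R_k^{(i)}$ be the count after deleting candidate $i$. The Efron–Stein inequality [23, Theorem 3.1] gives
$$\operatorname{Var}\widetilde R_k\le\sum_i\mathbb E\big(\widetilde R_k-\widetilde R_k^{(i)}\big)^2=\sum_i\mathbb E(I_i-M_i)^2 .$$
Here $I_i$ indicates that $i$ is counted. The variable $M_i$ counts the candidates with cost at most $J^*$ that overtake exactly $k$ others, one of which is $i$.

Condition on $\mathcal Z$, and use the terminology of the proof of Theorem 1 for all $n$ candidates. Let $\sigma_i$ be the $k$th largest cost among candidates with $Z_j<Z_i$, or $-\infty$ if there are fewer than $k$. This is a stopping time, and $i$ is active exactly on $(\sigma_i,X_i]$. The event $\mathcal E_i=\{\sigma_i<\min\{X_i,J^*\}\}$ is determined at level $\sigma_i$. Outside it, $I_i=M_i=0$.

Let $M_i(x)$ be the part of $M_i$ accumulated by level $x$. It can increase only while $i$ is active, and only when the $(k+1)$th pending candidate in nominal order ceases to be pending. That candidate is nominally worse than $i$. By Assumption 2, the intensity of $M_i(x)$ is at most $\mathbb I_{\{X_i\ge x\}}\lambda(x|Z_i)$.

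The bounded process $2^{M_i(x)}\mathbb I_{\{X_i>x\}}$ therefore doubles at a rate no greater than the rate at which it drops to zero. So it is a supermartingale. On $\mathcal E_i$ it equals one at $\sigma_i$, and the maximal inequality gives
$$\Pr(M_i\ge m)\le2^{-m}\Pr(\mathcal E_i),\qquad m\ge1 .$$
Hence
$$\mathbb E(I_i-M_i)^2\le\Pr(\mathcal E_i)\Big(1+\sum_{m\ge1}(2m-1)2^{-m}\Big)=4\Pr(\mathcal E_i).$$

On $\mathcal E_i$, candidate $i$ is either counted or still active at $J^*$. Thus $\sum_i\mathbb I_{\mathcal E_i}\le\widetilde R_k+k$, which proves (b). ∎

## Appendix C. Proof of Equation (10)

This calculation is related to counts of Pareto points in Gaussian samples [22], but we give it in full.

By invariance, take $X=Z\sin\phi+W\cos\phi$, with $Z,W$ independent standard Gaussians, and $J^*=\Phi^{-1}(\alpha)$. Then $v(z)\le\gamma$ exactly when
$$z\le\frac{J^*-\Phi^{-1}(1-\gamma)\cos\phi}{\sin\phi}=-(1+o(1))\sqrt{2L}\cot\phi .$$
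This gives the formula for $q$.

Let $h=\Phi'/(1-\Phi)$. This function is increasing, with $h(w)\le1+w_+$ and $h(w)\sim w$ as $w\to\infty$. For $t<1-\alpha$, let $z_t(x)$ solve $G(z,x)=t$. By (12),
$$H(t)=\frac1{\cos\phi}\int_{-\infty}^{J^*}h\Big(\frac{x-z_t(x)\sin\phi}{\cos\phi}\Big)dx.\tag{13}$$

Put $r=\sqrt{2\log(1/t)}$ and let $t\to0$. Since $\Phi(-r)\le t\le\Phi(z_t(x))$, we have $z_t(x)\ge-r$. The range $x\le-r\sin\phi$ therefore contributes at most $\int_{-\infty}^0h=\log2$ to (13). On the remaining range the integrand is $O(r)$, so replacing the upper limit by $\min\{0,J^*\}$ changes (13) by $O(r)$.

Fix $y\in(-\sin\phi,0)$. For $s\le0$, the squared distance from the origin of the $(Z,W)$ plane to the wedge $\{Z\le s,\ X\ge y\}$ is
$$I(s,y)=s^2+\Big(\frac{y-s\sin\phi}{\cos\phi}\Big)_+^2 .$$
The wedge lies in a half-plane at this distance from the origin, and contains discs arbitrarily close to its nearest point. Hence
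$$G(rs,ry)=\exp\big(-\tfrac12r^2(I(s,y)+o(1))\big).$$

The function $I(\cdot,y)$ is continuous and strictly decreasing on $(-\infty,0]$, with $I(0,y)=0$. So $z_t(ry)/r$ converges to the solution $s$ of $I(s,y)=1$. Write $y=\sin(\omega-\phi)$ with $\omega\in(0,\phi)$. The solution is $s=-\cos\omega$, and there $(y-s\sin\phi)/\cos\phi=\sin\omega$.

Substituting $x=ry$ in (13), bounded convergence yields
$$\frac{H(t)}{r^2}\to\frac1{\cos\phi}\int_0^\phi\sin\omega\,\cos(\omega-\phi)\,d\omega=\frac{\phi\tan\phi}{2}.$$
Thus $H(t)\sim\phi\tan\phi\,\log(1/t)$.

Finally, for every $\zeta>0$,
$$\int_0^1\big(\zeta\log(1/t)-L\big)_+dt=\zeta\gamma^{1/\zeta}.$$
As $\gamma\to0$, the integrands here and in (2) are supported in a shrinking neighbourhood of zero. Comparing them for $\zeta$ just above and just below $\phi\tan\phi$ proves the formula for $\Delta$. ∎
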